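# The Limit of Fixed Endpoint Problems for Averaging Approximations of Fully Actuated Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The averaging scheme replaces a delay $r$ by a chain of $N$ ordinary differential equations, and it converges for free endpoint control problems. We determine its limit when the terminal state must be zero to within a tolerance $\varepsilon_N\to0$, where $N^{-1}\log(1/\varepsilon_N)\to c\in[0,\infty]$. We treat locally Lipschitz, control-affine systems of linear growth, with a control coefficient of full row rank, unconstrained controls and quadratic cost. The limit is the problem in which the trajectory must rest for a time $\ell(c)r$ instead of $r$, provided the horizon exceeds $\ell(c)r$. The factor $\ell$ does not depend on the system and is given by elliptic functions. It increases strictly from 1 to 2 on $[0,\log3]$ and equals 2 thereafter. Thus an exact terminal condition doubles the delay in the target. Imposing that condition on only the first half of the chain gives the correct limit.

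**Keywords:** Functional differential equations, averaging approximations, function space targets, penalty methods, extremal polynomials.

## 1. Introduction

Our aim is to find what the averaging approximations of a delay system compute when the terminal state is prescribed. Banks (Ref. 1) proved, for a class of nonlinear systems, that the approximate state $z^N(t)$ converges to the full state $z(t)=(x(t),x_t)$, uniformly over bounded sets of controls. He applied this to problems with a free endpoint. Since the whole state converges, it is natural to approximate the problem of bringing the system to rest, $z(t_1)=0$, by requiring $z^N(t_1)=0$, or at least $|z^N(t_1)|\le\varepsilon_N$.

The condition $z(t_1)=0$ says that $x$ vanishes on $[t_1-r,t_1]$. Consider a fully actuated, control-affine system of the class in Ref. 1, with quadratic cost and unconstrained controls. We show that, for $t_1>2r$, the problems with $z^N(t_1)=0$ converge to the problem in which $x$ vanishes on $[t_1-2r,t_1]$.

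More generally, a tolerance $\varepsilon_N=e^{-(c+o(1))N}\to0$ produces the interval $[t_1-\ell(c)r,t_1]$ when $t_1>\ell(c)r$. The function $\ell$ is explicit, and
$$\ell(c)=1+\frac2\pi\sqrt{2c}+O(c)\quad(c\to0),\qquad \ell(c)=2\iff c\ge\log3 .$$
If $t_1\le\ell(c)r$ and $x(0)\ne0$, the approximate costs tend to infinity. Section 2 formulates the problems, section 3 solves the extremal problem that defines $\ell$, and section 4 proves the main result, Theorem 4.3. Examples follow in section 5.

The averaging scheme is studied in Refs. 2–5, and other schemes for nonlinear control problems in Refs. 6 and 7. Function space targets for the delay system itself are treated in Refs. 8–11. To our knowledge the limit of the averaging problems under such a target has not been identified. It is well known that discretization can make exact controls diverge, and that relaxing the terminal condition can prevent this (Refs. 12 and 13). In our problem the controls can remain bounded and converge strongly to a wrong limit.

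The closest result is due to Koike and Laheurte (Ref. 15), who settled a problem of Coron and Guerrero (Ref. 14). They proved that the transport equation with vanishing viscosity and inflow control has a uniform null controllability time equal to twice the transport time. Their factor 2 comes from the convergence of Blaschke products to $e^{-2s}$. The same mechanism underlies our extreme case $c=\infty$, where it amounts to the classical localization of Laguerre functions (see Ref. 16). What is new here is the identification of the limiting optimization problem, for nonlinear dynamics and for every exponential rate of tolerance. The rates $0<c<\log3$ lead to an obstacle problem, which we solve in closed form. We use standard tools of potential theory (Ref. 16), a subject applied to control energy in another setting in Ref. 17.

We write $Z=\mathbb R^n\times L_2^n(-r,0)$ and $x_t=x(t+\cdot)$. The Sobolev space of order one is $H^1$, and $\|\cdot\|$ without a subscript is the norm of $L_2(0,\infty)$. The unit circle is $\mathbb T$, and $\Gamma=\{|\xi-\frac12|=\frac12\}$. These circles are tangent at $\xi=1$. Constants denoted by $C$ are independent of $N$.

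## 2. Formulation of the Fixed Endpoint Problems

Fix $\phi\in H^1(-r,0;\mathbb R^n)$. For $u\in L_2^m(0,t_1)$ consider
$$\dot x(t)=A_0x(t)+A_1x(t-r)+\mathcal N(t,z(t))+\mathcal G(t,z(t))u(t),\qquad x=\phi\ \text{ on }[-r,0], \tag{1}$$
where $z(t)=(x(t),x_t)$. Of the following hypotheses, the first is always in force and the second only where stated.

**(H1)** The maps $\mathcal N$ and $\mathcal G$ are continuous, and Lipschitz in $z$ on bounded subsets of $\mathbb R\times Z$. Moreover $\mathcal N(t,0)=0$, and $|\mathcal N|+|\mathcal G|\le C(1+|z|)$ for $t$ in any bounded set.

**(H2)** The matrix $\mathcal G(t,z)$ has rank $n$ for all $(t,z)$.

Hypothesis (H1) gives Assumption 3.1 of Ref. 1, with $B(t)=\mathcal G(t,0)$. Hypothesis (H2) is the usual rank condition for function space targets (Ref. 9). All the control examples of Ref. 1 satisfy both.

Let $\chi_j^N$ be the indicator of $[-jr/N,-(j-1)r/N)$, and let $\phi_j^N$ be the mean of $\phi$ on that interval. The averaging approximation is $z^N=(w_0,\sum_{j=1}^Nw_j\chi_j^N)$, where
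$$\dot w_0=A_0w_0+A_1w_N+\mathcal N(t,z^N)+\mathcal G(t,z^N)u,\qquad w_0(0)=\phi(0), \tag{2}$$
$$\dot w_j=\frac Nr(w_{j-1}-w_j),\qquad w_j(0)=\phi_j^N,\qquad 1\le j\le N. \tag{3}$$
We use the following result from Ref. 1 (Theorems 2.1, 3.1 and 3.2; uniformity in $t$ in the last of these is established in its proof).

**(B)** Under (H1), both (1) and (2)–(3) have unique solutions on $[0,t_1]$. If $u^N\rightharpoonup u$ in $L_2^m$, then $z^N(t;u^N)\to z(t;u)$ in $Z$, uniformly in $t$.

The cost is
$$J(u)=\tfrac12x(t_1)^TGx(t_1)+\tfrac12\int_0^{t_1}(x^TQx+u^TRu)\,dt,\qquad G,Q\ge0,\quad R>0,$$
and $J^N$ is obtained by writing $w_0$ for $x$. For $0<\rho<t_1$ we consider the problem

$(\mathcal P_\rho)$: minimize $J(u)$ subject to (1) and $x=0$ on $[t_1-\rho,t_1]$.

Its value is $V(\rho)$. The problem with target $z(t_1)=0$ is $(\mathcal P_r)$.

In the approximating problems we allow the terminal condition to involve only part of the chain. Given integers $1\le M=M_N\le N$ and tolerances $\varepsilon_N\ge0$, put
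$$E_N(u)^2=|w_0(t_1)|^2+\frac rN\sum_{j=1}^M|w_j(t_1)|^2 .$$
Thus $E_N=|z^N(t_1)|$ when $M=N$. The approximating problem is

$(\mathcal P^N)$: minimize $J^N(u)$ subject to (2), (3) and $E_N(u)\le\varepsilon_N$.

Its value is $V^N$, with $\inf\emptyset=+\infty$. We assume that
$$\frac MN\to\theta\in(0,1],\qquad\varepsilon_N\to0,\qquad\frac1M\log\frac1{\varepsilon_N}\to c\in[0,\infty]. \tag{4}$$
The exact condition $\varepsilon_N=0$ is included under $c=\infty$. Everything below also holds when $N$ runs through a subsequence.

We need two facts about the chain (3), regarded as driven by an arbitrary continuous function $w_0$. The chain acts on each component separately, so in the first lemma we take $n=1$. Put
$$T=t_1/r,\qquad Y(\sigma)=w_0(t_1-r\sigma).$$
With a real polynomial $F(\xi)=\sum_{j=1}^Da_j\xi^j$, where $D\le N$, associate the functions
$$b_k(\sigma)=\sum_{j=k}^Da_j\,e^{-N\sigma}\frac{(N\sigma)^{j-k}}{(j-k)!}\quad(1\le k\le D),\qquad h=Nb_1 .$$

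**Lemma 2.1.** We have
$$\sum_{j=1}^Da_jw_j(t_1)=\int_0^Th(\sigma)Y(\sigma)\,d\sigma+\sum_{k=1}^Db_k(T)\phi_k^N. \tag{5}$$
The Laplace transform of $h$ is $F(N/(N+s))$. For any circle centered at $-1$,
$$b_k(\sigma)=\frac1{2\pi i}\oint e^{N\lambda\sigma}(1+\lambda)^{k-1}F\Big(\frac1{1+\lambda}\Big)\,d\lambda. \tag{6}$$
Finally,
$$\max_\Gamma|F|\le\sqrt2\,\|h\|,\qquad\|h'\|\le2N^2\|h\|,\qquad\sup_{\sigma\ge0}|h|\le2N\|h\|. \tag{7}$$

**Proof:** Formula (5) is variation of constants in (3). The transform of $h$ and the residue in (6) are computed term by term.

For (7), expand $h$ in the orthonormal Laguerre functions $l_k=\sqrt{2N}e^{-N\sigma}L_k(2N\sigma)$, $0\le k<D$. The transform of $l_k$ is $\sqrt{2N}(s-N)^k(s+N)^{-k-1}$, which has modulus at most $\sqrt{2/N}$ on the imaginary axis. The map $s\mapsto N/(N+s)$ takes that axis onto $\Gamma\setminus\{0\}$, so the Cauchy–Schwarz inequality gives the first bound. The second follows from $l_k'=-Nl_k-2N\sum_{j<k}l_j$, and the third from $\sup h^2\le2\|h\|\,\|h'\|$. ∎

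The second fact is classical (compare Ref. 3).

**Lemma 2.2.** Let $x$ be continuous on $[-r,t_1]$ and equal to $\phi$ on $[-r,0]$. If $w_0^N\to x$ uniformly on $[0,t_1]$, then the solutions of (3) satisfy
$$\max_{1\le j\le N}\ \max_{0\le t\le t_1}|w_j^N(t)-x(t-jr/N)|\to0 .$$

**Proof:** Let $X$ be a $C^2$ function within $\delta$ of $x$. The functions $X(t-jr/N)$ satisfy the differential equations in (3) with residual $O(1/N)$. Their initial and driving data differ from those of $w^N$ by at most $\delta+o(1)$. Solutions of the chain are convex combinations of their data. Hence, by variation of constants, $|w_j^N(t)-X(t-jr/N)|\le\delta+o(1)$ uniformly. Since $\delta$ is arbitrary, the lemma follows. ∎

## 3. An Extremal Problem for Two Tangent Circles

Formula (5) shows how the terminal condition restricts $Y$. Its left side is small if $|F|$ is much smaller than $1/\varepsilon_N$ on $\mathbb T$, while the size of the test function $h$ is governed by $F$ on $\Gamma$. We must find how far from $\sigma=0$ the function $h$ can be located under these two restrictions.

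For $0<c<\infty$, let $\mathcal L_c$ be the class of subharmonic functions $U$ on $\mathbb C$ with
$$U\le0\ \text{ on }\Gamma,\qquad U\le c\ \text{ on }\mathbb T,\qquad U(\xi)\le\log|\xi|+O(1)\ \text{ at infinity}.$$
We shall construct its largest element $v_c$. **We define $\ell(c)$ to be the derivative of $v_c$ at $\xi=1$, taken from the right along the real axis.** We also set $\ell(0)=1$ and $\ell(\infty)=2$.

For $\beta>0$ let
$$\Theta(\omega)=\sinh\frac\omega2\prod_{j\ge1}(1-e^{-2j\beta+\omega})(1-e^{-2j\beta-\omega}),\qquad\Xi=\Theta'/\Theta .$$
For $|\operatorname{Re}\omega|<2\beta$ this gives
$$\Xi(\omega)=\frac12\coth\frac\omega2-2\sum_{j\ge1}\frac{\sinh j\omega}{e^{2j\beta}-1}. \tag{8}$$
The function $\Xi$ differs by a multiple of $\omega$ from the Weierstrass zeta function of the lattice generated by $2\beta$ and $2\pi i$. In particular $\Xi'+\wp$ is constant. The standard facts about these functions used below are in Ref. 18.

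**Lemma 3.1.** The class $\mathcal L_c$ has a largest element $v_c$, with the following properties.

(a) The function $v_c$ is continuous and symmetric about the real axis. It vanishes on and inside $\Gamma$, is positive outside, and equals $\log|\xi|+O(1)$ at infinity. Outside $\Gamma$ it is harmonic except on a closed, possibly empty, arc $S\subset\mathbb T\setminus\{1\}$.

(b) If $c\ge\log3$, then $v_c=\log^+|2\xi-1|$ and $\ell(c)=2$.

(c) If $0<c<\log3$, then $1\le\ell(c)<2$. This part of the graph of $\ell$ is the curve
$$\boxed{\ \ell=-\frac{\Xi''(p)}{\Xi'(p)},\qquad c=p-(2-\ell)\beta,\qquad0<\beta<\infty,\ } \tag{9}$$
where $p$ is the unique solution of $\Xi(p)=1$ in $(0,\beta)$.

**Proof:** Suppose that $v\in\mathcal L_c$ has the properties in (a) and equals $c$ on $S$. For any $U\in\mathcal L_c$, the maximum principle gives $U\le0$ inside $\Gamma$. Applied to $U-v$ in the exterior of $\Gamma$ with $S$ removed, it gives $U\le v$ there as well. So it suffices to construct such a $v$. For $c\ge\log3$ the function in (b) serves, with $S=\emptyset$.

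For the remaining values we use the variable $\zeta=\xi/(\xi-1)$. The exterior of $\Gamma$ becomes the half-plane $\operatorname{Re}\zeta>0$, the circle $\mathbb T$ becomes the line $\operatorname{Re}\zeta=\frac12$, and $\xi=\infty$ becomes $\zeta=1$. Fix $\beta>0$.

*The conformal map.* We have $\Theta(\omega+2\pi i)=-\Theta(\omega)$ and $\Theta(\omega+2\beta)=-e^{\omega+\beta}\Theta(\omega)$. Thus $\Xi$ has period $2\pi i$, and $\Xi(\omega+2\beta)=\Xi(\omega)+1$. Since $\Xi$ is odd and real on the real axis, its real part is $0$ on the line $\operatorname{Re}\omega=0$ and $\frac12$ on the line $\operatorname{Re}\omega=\beta$.

On the second line $\operatorname{Im}\Xi$ is periodic, so $\Xi'$ has two zeros there in each period. These are all its zeros modulo the lattice, since $\Xi'$ is elliptic of order two. In one period, therefore, the first line is mapped once onto the imaginary axis, and the second onto the two edges of a slit
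$$S=\{\tfrac12+iy:\ |y|\le y_0\},\qquad y_0>0 .$$
By the argument principle, $\zeta=\Xi(\omega)$ maps the cylinder $\{0<\operatorname{Re}\omega<\beta\}/2\pi i\mathbb Z$ conformally onto the right half-plane with $S$ removed. This is the classical parallel slit map.

On $(0,\beta)$ the function $\Xi$ decreases from $+\infty$ to $\frac12$, so $p$ is well defined. Let $\ell$ and $c$ denote, for now, the numbers in (9). Since $\Xi'(p)<0$ and $\Xi''(p)=-\wp'(p)>0$, we have $\ell>0$.

*The function $v$.* On the cylinder put
$$v=\log\left|\frac{\Theta(\omega+p)}{\Theta(\omega-p)}\right|-(2-\ell)\operatorname{Re}\omega .$$
The symmetries of $\Theta$ give $v=0$ on $\operatorname{Re}\omega=0$, and $v=p-(2-\ell)\beta=c$ on $\operatorname{Re}\omega=\beta$. As a function of $\zeta$, $v$ is harmonic off $S$ apart from a singularity $-\log|\zeta-1|$. It tends to zero as $\zeta\to\infty$.

The addition formula reads
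$$\Xi(\omega+p)-\Xi(\omega-p)-2\Xi(p)=-\frac{\wp'(p)}{\wp(\omega)-\wp(p)} .$$
Using $\Xi(p)=1$, $\wp'(p)=\ell\,\Xi'(p)$ and the constancy of $\Xi'+\wp$, we obtain $2\,\partial v/\partial\omega=\ell\,\Xi'(\omega)/(\wp(p)-\wp(\omega))$. With $\zeta=\zeta_1+iy$, this becomes
$$\frac{\partial v}{\partial\zeta_1}-i\frac{\partial v}{\partial y}=\frac{\ell}{\wp(p)-\wp(\omega)}. \tag{10}$$

The rectangle $0<\operatorname{Re}\omega<\beta$, $0<\operatorname{Im}\omega<\pi$ corresponds to $y<0$, and $\operatorname{Im}\wp<0$ there. By (10) and symmetry, $v$ is strictly decreasing in $|y|$ off the slit. It follows that $c>0$ and that $v\le c$ on the line $\zeta_1=\frac12$. The minimum principle then gives $v>0$ in the half-plane.

Along the path $0\to\beta\to\beta+\pi i$, the function $\wp$ is real and decreasing. On the second segment, $\Xi$ traverses first the right edge and then the left edge of the lower half of $S$. By (10), $\partial v/\partial\zeta_1$ is therefore larger on the right edge than on the left, and $\nabla v$ is bounded near $S$. Hence $\Delta v=2\pi\nu$ near $S$, where $\nu$ is a nonzero positive measure on $S$ with bounded, even density.

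Let $g(\zeta,\zeta')=\log|(\zeta+\overline{\zeta'})/(\zeta-\zeta')|$ be the Green function of the half-plane. Then
$$v(\zeta)=g(\zeta,1)-\int_Sg(\zeta,\zeta')\,d\nu(\zeta'), \tag{11}$$
because the difference of the two sides is bounded and harmonic, with zero boundary values. Taking $\zeta=\frac12$ gives $c<\log3$. As $\zeta\to+\infty$, (10) gives $v\sim\ell/\zeta$. Thus $\ell$ is the right derivative of $v$ at $\xi=1$, and (11) yields
$$\ell=2-\mu,\qquad\mu=\nu(S). \tag{12}$$

Return to the variable $\xi$ and extend $v$ by zero inside $\Gamma$. The result belongs to $\mathcal L_c$ and has the properties in (a), so it is $v_c$. Its total Riesz mass is one, and hence $0<\mu\le1$.

*The range of $c$.* The number $c$ depends continuously on $\beta$. Since $0<c<p<\beta$, it tends to zero with $\beta$. As $\beta\to\infty$, (8) gives $p\to\log3$ and $2-\ell=O(e^{-2\beta})$, so $c\to\log3$. Every $c\in(0,\log3)$ is therefore attained. ∎

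**Lemma 3.2.** The function $\ell$ is continuous and concave on $[0,\infty)$, and strictly increasing on $[0,\log3]$. As $c\to0$,
$$\ell(c)=1+\frac2\pi\sqrt{2c}+O(c).$$

**Proof:** The classes $\mathcal L_c$ increase with $c$. A convex combination of $v_c$ and $v_{c'}$ belongs to the class indexed by the same combination of $c$ and $c'$. Since $v_c(1)=0$, it follows that $\ell$ is nondecreasing and concave, hence continuous, on $(0,\infty)$. Such a function increases strictly until it reaches its maximum, which by Lemma 3.1 happens at $\log3$.

Let $k=\pi/(2\beta)$. Jacobi's imaginary transformation gives
$$\Xi(\omega)=\frac\omega{2\beta}+k\cot k\omega+4k\sum_{j\ge1}\frac{\sin2jk\omega}{e^{2j\pi^2/\beta}-1}.$$
If $c\to0$, then $\beta\to0$. For real $\omega$ the series and its first two derivatives are then exponentially small in $1/\beta$, and we absorb them in the error terms.

Put $\delta=\beta-p$ and $X=k\tan k\delta$. The equation $\Xi(p)=1$ becomes $X=\frac12+\delta/(2\beta)$, so $\delta=2\beta^2/\pi^2+O(\beta^3)$. Consequently
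$$\ell=\frac{2X(k^2+X^2)}{k^2+X^2-1/(2\beta)}=1+\frac{4\beta}{\pi^2}+O(\beta^2),\qquad c=(\ell-1)\beta-\delta=\frac{2\beta^2}{\pi^2}+O(\beta^3).$$
Eliminating $\beta$ gives the expansion, and with it continuity at zero. ∎

The next lemma shows that the test functions of Lemma 2.1 are negligible beyond $\sigma=\ell(c)D/N$.

**Lemma 3.3.** Let $0<c<\infty$ and $\ell'>\ell(c)$. There is a $\gamma>0$, depending only on $c$ and $\ell'$, with the following property. If $F=\sum_{j=1}^Da_j\xi^j$ satisfies $|F|\le\Lambda$ on $\Gamma$ and $|F|\le\Lambda e^{cD}$ on $\mathbb T$, then
$$|b_k(\sigma)|\le\Lambda e^{-\gamma(N\sigma-\ell'D)}\qquad\text{for }1\le k\le D\text{ and }N\sigma\ge\ell'D .$$

**Proof:** Write $\ell=\ell(c)$, and regard $v_c$ as a function of $\lambda=1/\xi-1=-1/\zeta$. We first prove that
$$v_c\le\ell\,|\operatorname{Re}\lambda|\qquad\text{on }|1+\lambda|=1. \tag{13}$$
On this circle $\zeta=\frac12+iy$ and $|\operatorname{Re}\lambda|=1/(2q)$, where $q=\frac14+y^2$.

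Suppose $|y|\ge y_0$. The function $\log(1+t^{-2})$ is convex for $t>0$, and $\nu$ is even. By (11) and Jensen's inequality,
$$2v_c=\log\Big(1+\frac2q\Big)-\int\log\Big(1+\frac1{(y-y')^2}\Big)d\nu(y')\le\log\Big(1+\frac2q\Big)-\mu\log\Big(1+\frac1q\Big).$$
Since $\psi(t)=t-\log(1+t)$ is nonnegative and increasing for $t\ge0$, and $\mu\le1$, (12) gives
$$2v_c\le\frac{2-\mu}q-\psi(2/q)+\mu\psi(1/q)\le\frac\ell q .$$
For $|y|<y_0$, the value of $v_c$ is the same as at $y_0$, while $1/q$ is larger. If $c\ge\log3$, then $\nu=0$ and the displayed estimate holds for every $y$. This proves (13).

By Schwarz reflection across $\operatorname{Re}\lambda=0$, the quotient $v_c/|\operatorname{Re}\lambda|$ extends continuously from the left half-plane to $\lambda=0$. It is thus uniformly continuous on $\frac12\le|1+\lambda|\le1$. Hence there is a $\gamma\in(0,\frac12)$ such that $v_c\le\ell'|\operatorname{Re}\lambda|$ on $|1+\lambda|=1-\gamma$.

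For $F\ne0$ we have $D^{-1}\log|F/\Lambda|\in\mathcal L_c$, so $|F|\le\Lambda e^{Dv_c}$. Use the circle $|1+\lambda|=1-\gamma$ in (6). On it $\operatorname{Re}\lambda\le-\gamma$, and the integrand is bounded by $\Lambda\exp\{-|\operatorname{Re}\lambda|(N\sigma-\ell'D)\}$. ∎

Conversely, the slope $\ell(c)$ is nearly attained by a single polynomial. The bound on $\Gamma$ has to hold exactly, because we shall take high powers.

**Lemma 3.4.** Let $0<c<\infty$ and $0<\ell'<\ell(c)$. There is a real polynomial $P$, of some degree $d\ge1$, such that
$$P(1)=1,\qquad P'(1)\ge\ell'd,\qquad|P|\le1\ \text{ on }\Gamma,\qquad|P|\le e^{cd}\ \text{ on }\mathbb T .$$

**Proof:** Choose $c'\in(0,c)$ with $\ell(c')>\ell'$. Continue $v_{c'}$ harmonically from outside $\Gamma$ into a thin inner collar, by reflection. The continuation is negative there. Choose $\delta>0$ so that it is less than $-\delta$ on the inner edge of the collar.

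Let $\tilde v$ equal $v_{c'}$ outside $\Gamma$, the maximum of the continuation and $-\delta$ in the collar, and $-\delta$ farther inside. Then $\tilde v$ is continuous, subharmonic, and harmonic near $\Gamma$. Therefore
$$\tilde v(\xi)=\int\log\left|\frac{\xi-\alpha}{1-\alpha}\right|d\tilde\nu(\alpha),$$
where $\tilde\nu$ is a probability measure, invariant under conjugation, with compact support disjoint from $\Gamma$.

For even $K$, choose conjugation-invariant families $\alpha_1,\dots,\alpha_K$ in this support whose normalized counting measures tend weakly to $\tilde\nu$. Put
$$H_K(\xi)=\prod_{i=1}^K\frac{\xi-\alpha_i}{1-\alpha_i},\qquad U_K=\frac1K\log|H_K| .$$
Near $\Gamma$ we have $U_K\to\tilde v$ with all derivatives. In particular $H_K'(1)/K\to\ell(c')$. Upper semicontinuity of the logarithmic kernel (the principle of descent) gives $\limsup_K\max_{\mathbb T}U_K\le c'$.

Parametrize $\Gamma$ by the angle measured from $\xi=1$. As a function of this angle, $U_K$ is even, vanishes at zero, and has second derivative tending uniformly to zero. Thus $U_K\le\eta_K|\xi-1|^2$ on $\Gamma$, with $0\le\eta_K\to0$. On $\Gamma$ we also have $|\xi|^2=1-|\xi-1|^2$, so $\log|\xi|\le-\frac12|\xi-1|^2$.

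It follows that $P=\xi^jH_K$, with $j=\lceil2\eta_KK\rceil$, is bounded by one on $\Gamma$. Since $j=o(K)$, it has the other required properties when $K$ is large. ∎

## 4. Approximation and Convergence

In this section we assume (4) and put
$$\rho=\theta\,\ell(c)\,r .$$
The first theorem does not use the rank condition.

**Theorem 4.1.** If $u^N\rightharpoonup u$ and $E_N(u^N)\le C\varepsilon_N$, then $x(t;u)=0$ for $\max(0,t_1-\rho)\le t\le t_1$.

**Proof:** Suppose first that $c=0$. Then $\rho=\theta r$, and the assertion follows from $E_N(u^N)\to0$ and the convergence $z^N(t_1;u^N)\to z(t_1;u)$ in (B).

Now let $c>0$, and consider one component of the trajectory. By (B), the functions $Y^N(\sigma)=w_0^N(t_1-r\sigma)$ converge uniformly on $[0,T]$ to $Y(\sigma)=x(t_1-r\sigma)$. Fix $\tau$ with $0<\tau<\min(T,\theta\ell(c))$. We show that $Y(\tau)=0$.

Choose a finite $c'\in(0,c)$ with $\tau<\theta\ell(c')$. If $\ell_1<\ell(c')<\ell_2$ are close enough together, then for every sufficiently small $\delta>0$,
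$$\theta_0:=\tau/\ell_1+\delta<\theta,\qquad\tau+\delta<\ell_2\theta_0<T .$$
Take $P$ from Lemma 3.4 for $c'$ and $\ell_1$, and define
$$F_N(\xi)=P(\xi)^I\cdot\frac1N\sum_{j=1}^K\xi^j,\qquad I=\lfloor\tau N/P'(1)\rfloor,\quad K=\lfloor\delta N\rfloor .$$
The degree of $F_N$ is at most $D=\lfloor\theta_0N\rfloor$, and $D\le M$ for large $N$. Also $|F_N|\le\delta$ on $\Gamma$ and $|F_N|\le\delta e^{c'D}$ on $\mathbb T$. We pass to the limit in (5) with $F=F_N$.

By Parseval's identity, the coefficient vector of $F_N$ has norm at most $\delta e^{c'M}$. The left side of (5) is therefore bounded by $C\sqrt N\,e^{c'M}\varepsilon_N$, which tends to zero because $c'<c$. The last sum in (5) tends to zero by Lemma 3.3, since $\phi$ is bounded and $NT-\ell_2D\ge N(T-\ell_2\theta_0)$.

The transform of the test function $h_N$ is
$$P\Big(\frac N{N+s}\Big)^I\ \frac{1-(1+s/N)^{-K}}s .$$
On the imaginary axis it is bounded by $\min(\delta,2/|s|)$, and it converges pointwise to $e^{-\tau s}(1-e^{-\delta s})/s$. By dominated convergence and Plancherel's theorem, $h_N$ converges in $L_2(0,\infty)$ to the indicator of $[\tau,\tau+\delta]$.

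Hence $\int_\tau^{\tau+\delta}Y\,d\sigma=0$ for all small $\delta>0$. Since $Y$ is continuous, the theorem follows. ∎

For the converse we correct a given trajectory so that the chain meets the terminal condition. The correction is a weighted version of the penalized duality construction described in Ref. 13. Below, $o(\varepsilon_N)$ means $\varepsilon_N$ times a quantity tending to zero, so it is zero when $\varepsilon_N=0$.

**Lemma 4.1.** Let $Y\in H^1(0,T)$ vanish on $[0,\sigma_0]$, where $\theta\ell(c)<\sigma_0<T$. For large $N$ there are functions $e^N\in H_0^1(0,T)$, tending to zero in $H^1$, such that the chain (3) driven by $w_0(t_1-r\sigma)=Y(\sigma)+e^N(\sigma)$ satisfies
$$\Big(\sum_{j=1}^M|w_j(t_1)|^2\Big)^{1/2}=o(\varepsilon_N).$$

**Proof:** We may take $n=1$. For $a\in\mathbb R^M$, let $F_a$, $h_a$ and $b_k$ be as in Lemma 2.1 with $D=M$. Define a norm on $\mathbb R^M$ by
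$$[a]=\|h_a\|+\varepsilon_N|a| .$$
If $c<\infty$, choose $c'>c$ with $\theta\ell(c')<\sigma_0$. If $c=\infty$, put $c'=\log3$. In both cases choose $\ell'>\ell(c')$ with $\theta\ell'<\sigma_0$.

By (7), $|F_a|\le\sqrt2\,[a]$ on $\Gamma$. For large $N$ we also have $|F_a|\le\sqrt2\,[a]\,e^{c'M}$ on $\mathbb T$. When $c<\infty$, this follows from $|F_a|\le\sqrt M|a|\le\sqrt M[a]/\varepsilon_N$. When $c=\infty$, it follows from the maximum principle for $F_a/(2\xi-1)^M$ outside $\Gamma$. Lemma 3.3 now gives a $\kappa>0$ such that, for large $N$ and all $a$,
$$\|h_a\|_{L_2(\sigma_0,\infty)}+\sum_{k=1}^M|b_k(T)|\le e^{-\kappa N}[a]. \tag{14}$$
Let $W\in\mathbb R^M$ be the vector of terminal values produced by $Y$ without correction. By (5) and (14),
$$|a\cdot W|\le Ce^{-\kappa N}[a]. \tag{15}$$

Let $\chi$ be the piecewise linear function that vanishes at $0$ and $T$ and equals one on $[N^{-3},\sigma_0]$. Put
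$$\mathcal Q(a)=\int_0^T\chi h_a^2\,d\sigma+\varepsilon_N^2|a|^2 .$$
From (7) and (14),
$$\|h_a\|^2\le\int_0^T\chi h_a^2\,d\sigma+\frac4N\|h_a\|^2+e^{-2\kappa N}[a]^2 .$$
Thus $[a]^2\le C\mathcal Q(a)$ for large $N$, and $\mathcal Q$ is positive definite.

Let $a$ minimize $\frac12\mathcal Q(a)+a\cdot W$, and set $e^N=\chi h_a$. The stationarity condition is
$$\int_0^Th_{a'}\,e^N\,d\sigma+a'\cdot W=-\varepsilon_N^2\,a'\cdot a\qquad\text{for all }a'\in\mathbb R^M .$$
By (5), this says that $Y+e^N$ produces the terminal vector $-\varepsilon_N^2a$. Taking $a'=a$ and using (15), we get $\mathcal Q(a)\le Ce^{-\kappa N}[a]$, and hence $[a]\le Ce^{-\kappa N}$.

The terminal vector therefore has norm at most $C\varepsilon_Ne^{-\kappa N}$. By (7), $\|e^N\|_{H^1}\le CN^3\|h_a\|\le CN^3e^{-\kappa N}$. ∎

**Theorem 4.2.** Assume (H2) and $t_1>\rho$. For every $u$ admissible in $(\mathcal P_\rho)$, there are controls $u^N\to u$ in $L_2^m$ with $E_N(u^N)=o(\varepsilon_N)$.

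**Proof:** Let $x$ be the response to $u$, extended by zero beyond $t_1$. As $i\to\infty$, the functions $t\mapsto x((1+1/i)t)$ converge to $x$ in $H^1(0,t_1)$. Each starts at $\phi(0)$ and vanishes on a terminal interval longer than $\rho$. Apply Lemma 4.1 to each of them and take a diagonal sequence. We obtain functions $w_0^N\to x$ in $H^1$, with $w_0^N(0)=\phi(0)$ and $w_0^N(t_1)=0$, whose chains satisfy $E_N=o(\varepsilon_N)$.

It remains to find controls that produce these functions. By Lemma 2.2, $z^N\to z$ uniformly in $Z$, and $w_N^N\to x(\cdot-r)$ uniformly. The set $\{(t,z(t)):0\le t\le t_1\}$ is compact, so $\mathcal N(t,z^N)$ and $\mathcal G_N:=\mathcal G(t,z^N)$ converge uniformly to $\mathcal N(t,z)$ and $\mathcal G(t,z)$. By (1), the defect
$$d^N=\dot w_0^N-A_0w_0^N-A_1w_N^N-\mathcal N(t,z^N)-\mathcal G_Nu$$
tends to zero in $L_2$. By (H2) and compactness, the right inverses $\mathcal G_N^T(\mathcal G_N\mathcal G_N^T)^{-1}$ are uniformly bounded for large $N$. The controls
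$$u^N=u+\mathcal G_N^T(\mathcal G_N\mathcal G_N^T)^{-1}d^N$$
thus converge to $u$, and $w^N$ is the solution of (2)–(3) corresponding to $u^N$. ∎

We can now identify the limit. Call a sequence $\bar u^N$ *asymptotically optimal* if $\bar u^N$ is admissible in $(\mathcal P^N)$ and its cost is at most $V^N+o(1)$.

**Theorem 4.3.** Assume (H1) and (4), and let $\rho=\theta\ell(c)r$.

(i) If (H2) holds and $t_1>\rho$, then $(\mathcal P^N)$ is feasible for large $N$, and
$$V^N\to V(\rho)<\infty .$$
Every asymptotically optimal sequence is relatively compact in the norm of $L_2^m$, and its limit points solve $(\mathcal P_\rho)$. Along convergent subsequences the states converge uniformly in $Z$.

(ii) If $t_1\le\rho$ and $\phi(0)\ne0$, then $V^N\to\infty$.

If $\varepsilon_N>0$, both statements also hold when $(\mathcal P^N)$ is replaced by the unconstrained minimization of $J^N+\varepsilon_N^{-2}E_N^2$.

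**Proof:** (i) By (H2), every $H^1$ function on $[0,t_1]$ that starts at $\phi(0)$ is the response of (1) to some control. Hence $V(\rho)<\infty$. Theorem 4.2 and (B) give feasibility and $\limsup V^N\le V(\rho)$, in both the constrained and the penalized formulation.

Since $R>0$, an asymptotically optimal sequence is bounded. In both formulations it satisfies $E_N(\bar u^N)\le C\varepsilon_N$. From any subsequence, extract a further one with $\bar u^N\rightharpoonup\bar u$. By Theorem 4.1, $\bar u$ is admissible in $(\mathcal P_\rho)$. Along this subsequence, (B) and weak lower semicontinuity give
$$V(\rho)\le J(\bar u)\le\liminf J^N(\bar u^N)\le\liminf V^N\le\limsup V^N\le V(\rho).$$
So $\bar u$ is optimal and $V^N\to V(\rho)$. Since $J^N(\bar u^N)\le V^N+o(1)$, we also have $J^N(\bar u^N)\to J(\bar u)$. The state terms of the cost converge by (B). Therefore $\int(\bar u^N)^TR\bar u^N\to\int\bar u^TR\bar u$, and the convergence of the controls is strong.

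(ii) If $V^N$ were bounded along a subsequence, we could extract weakly convergent controls with $E_N\le C\varepsilon_N$. Theorem 4.1 would then give $\phi(0)=x(0)=0$. ∎

We draw two conclusions for the original problem $(\mathcal P_r)$.

**Corollary 4.1.** Fix any system satisfying (H1) and (H2), with $\phi(0)\ne0$. Impose the terminal condition $|z^N(t_1)|\le\varepsilon_N$, where $\varepsilon_N\to0$ is an arbitrary sequence. Then $V^N\to V(r)$ for every $t_1>r$ if and only if $N^{-1}\log\varepsilon_N\to0$.

**Proof:** If the condition holds, then (4) holds with $\theta=1$ and $c=0$, so $\rho=r$. Otherwise (4) holds along a subsequence with $c>0$, and $\ell(c)>1$ by Lemma 3.2. For $r<t_1\le\ell(c)r$ we then have $V^N\to\infty$ along that subsequence, although $V(r)<\infty$. ∎

**Corollary 4.2.** Assume (H1), (H2) and $t_1>r$. Impose only the exact conditions
$$w_j(t_1)=0,\qquad0\le j\le\lfloor N/2\rfloor .$$
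Then the approximating problems converge to $(\mathcal P_r)$ in the sense of Theorem 4.3(i).

**Proof:** Here $\theta=\frac12$ and $c=\infty$, so $\rho=r$. ∎

## 5. Examples

**Example 5.1.** Examples 4.2 and 4.3 of Ref. 1 concern the systems
$$\dot x(t)=\sin x(t)+x(t-1)+u(t),\qquad\phi\equiv1,$$
$$\dot x(t)=x(t)\sin x(t)+x(t-1)+u(t),\qquad\phi\equiv10,$$
with $t_1=2$. For the free endpoint problems, Ref. 1 reports good approximations already with $N=4$ and $N=8$, respectively.

Add the requirement $z(2)=0$. Both delay problems still have finite values. With the condition $z^N(2)=0$, however, we have $t_1=\rho$, and the approximate values tend to infinity by Theorem 4.3(ii). They converge to the correct values if one requires $|z^N(2)|\le N^{-k}$ for any fixed $k>0$, or if one uses the conditions of Corollary 4.2.

**Example 5.2.** The effect does not require a delay in the dynamics. Take
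$$\dot x=u,\qquad\phi\equiv1,\qquad r=1,\qquad t_1=3,\qquad J=\tfrac12\int_0^3u^2\,dt,$$
with $M=N$. The unique solution of $(\mathcal P_\rho)$ is $u=-1/(3-\rho)$ on $[0,3-\rho]$ and $u=0$ afterwards. The approximate optimal controls therefore converge strongly to this function with $\rho=\ell(c)$, and
$$\lim V^N=\frac1{2(3-\ell(c))}.$$
The correct value is $\frac14$. Table 1 lists rounded evaluations of (9).

**Table 1.** Limits for Example 5.2.

| $\beta$ | $c$ | $\ell(c)$ | $\lim V^N$ |
|---|---|---|---|
| – | 0 | 1 | 0.250 |
| 0.5 | 0.061 | 1.233 | 0.283 |
| 1 | 0.264 | 1.503 | 0.334 |
| 2 | 0.808 | 1.885 | 0.448 |
| – | $\ge\log3$ | 2 | 0.500 |

## 6. Concluding Remarks

The approximate trajectories in Theorem 4.3(i) converge, along subsequences, to true trajectories of the delay system. When $M=N$ these limits do reach the target $z(t_1)=0$. Neither a convergence test nor a simulation of the computed control on the delay system would therefore reveal that the control may be far from optimal. In Example 5.2, tightening the tolerance, or increasing the penalty, can double the limiting cost.

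The function $\ell$ comes from the chain (3) alone. The nonlinear terms enter only through (B) and through the solution of (2) for the control. Theorem 4.1 and Theorem 4.3(ii) consequently apply also to underactuated systems and to constrained controls. In those cases they give a lower bound for the length of the terminal rest interval, and we have not identified the limiting problem. We have also not treated general nonzero targets or rates of convergence.

## References

1. BANKS, H.T., Approximation of Nonlinear Functional Differential Equation Control Systems, Report AFOSR-TR-78-0135, Brown University, 1977; Journal of Optimization Theory and Applications, Vol. 29, pp. 383–408, 1979. (We follow the numbering of the report.)

2. BANKS, H.T., and BURNS, J.A., Hereditary Control Problems: Numerical Methods Based on Averaging Approximations, SIAM Journal on Control and Optimization, Vol. 16, pp. 169–208, 1978.

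3. REPIN, Yu.M., On the Approximate Replacement of Systems with Lag by Ordinary Dynamical Systems, Journal of Applied Mathematics and Mechanics, Vol. 29, pp. 254–264, 1965.

4. GIBSON, J.S., Linear-Quadratic Optimal Control of Hereditary Differential Systems: Infinite Dimensional Riccati Equations and Numerical Approximations, SIAM Journal on Control and Optimization, Vol. 21, pp. 95–139, 1983.

5. LASIECKA, I., and MANITIUS, A., Differentiability and Convergence Rates of Approximating Semigroups for Retarded Functional Differential Equations, SIAM Journal on Numerical Analysis, Vol. 25, pp. 883–907, 1988.

6. DANIEL, P.L., Spline Approximations for Nonlinear Hereditary Control Systems, ICASE Report 82-10, 1982.

7. CHEKROUN, M.D., KRÖNER, A., and LIU, H., Galerkin Approximations for the Optimal Control of Nonlinear Delay Differential Equations, arXiv:1706.02360, 2017.

8. BANKS, H.T., and KENT, G.A., Control of Functional Differential Equations of Retarded and Neutral Type to Target Sets in Function Space, SIAM Journal on Control, Vol. 10, pp. 567–593, 1972.

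9. BANKS, H.T., JACOBS, M.Q., and LANGENHOP, C.E., Characterization of the Controlled States in $W_2^{(1)}$ of Linear Hereditary Systems, SIAM Journal on Control, Vol. 13, pp. 611–649, 1975.

10. COLONIUS, F., and HINRICHSEN, D., Optimal Control of Functional Differential Systems, SIAM Journal on Control and Optimization, Vol. 16, No. 6, 1978.

11. BANKS, H.T., and MANITIUS, A., Projection Series for Retarded Functional Differential Equations with Applications to Optimal Control Problems, Journal of Differential Equations, Vol. 18, pp. 296–332, 1975.

12. ZUAZUA, E., Propagation, Observation, and Control of Waves Approximated by Finite Difference Methods, SIAM Review, Vol. 47, pp. 197–243, 2005.

13. BOYER, F., On the Penalised HUM Approach and Its Applications to the Numerical Approximation of Null-Controls for Parabolic Problems, ESAIM: Proceedings, Vol. 41, pp. 15–58, 2013.

14. CORON, J.-M., and GUERRERO, S., Singular Optimal Control: A Linear 1-D Parabolic-Hyperbolic Example, Asymptotic Analysis, Vol. 44, pp. 237–257, 2005.

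15. KOIKE, K., and LAHEURTE, V., Uniform Null-Controllability Times for the Coron–Guerrero Problems Are $2$ and $2+2\sqrt2$, arXiv:2609.35355, 2026.

16. SAFF, E.B., and TOTIK, V., Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

17. OLSHEVSKY, A., Eigenvalue Clustering, Control Energy, and Logarithmic Capacity, arXiv:1511.00205, 2015.

18. AKHIEZER, N.I., Elements of the Theory of Elliptic Functions, American Mathematical Society, Providence, Rhode Island, 1990.
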